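# The Limits of Rebate Design: Information, Competition and Efficiency in Open-Book Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to the efficient price an exchange can bring the clearing price of a batch auction when it does not observe the efficient price. In our model, that price is the sum of the private signals of $n\ge2$ market makers. The signals and the investors' order flow are nondegenerate continuous martingales. The makers absorb the order imbalance, see the book, and can trade anonymously at the clearing price.

We prove a conservation law for every rebate policy, uniform-price clearing rule and closing time, in every Nash equilibrium in public strategies. For a risk-neutral maker, the share of his news that enters the price and the share of the imbalance that he absorbs add up to one. With symmetric signals, the mean squared pricing error is therefore at least $1/n^2$ times the variance of the efficient price, whatever the exchange pays. This bound and its asymmetric version are sharp for risk-neutral makers.

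For deterministic volatilities and a given law of the closing time, we reduce the exchange's problem to a deterministic convex program, whose value is explicit for risk-neutral makers. If the makers are symmetric and the close is fixed, an auction with linear schedules and an explicit quadratic rebate is optimal among all designs.

## 1 Introduction

Since Wilson (1977) and Milgrom (1979), a central question in auction theory has been whether competing bidders produce a price close to the value of the asset. An exchange does not have to rely on competition alone. It chooses the clearing rule and the closing time, and it can pay traders for behaving well. This paper determines how much price discovery these instruments can buy in an open-book auction.

### 1.1 Rebates and price discovery in batch auctions

Budish, Cramton and Shim (2015) proposed batch auctions as a remedy for the race for speed in limit order books. Jusselin, Mastrolia and Rosenbaum (2021) assess auctions by the mean squared distance between the clearing price and the efficient price. Strategic behavior complicates the picture. Trade can break down (Derchu et al., 2023), and traders wait until the last moment unless fees or a random close deter them (Mastrolia and Xu, 2024).

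Mastrolia and Xu (2025), henceforth MX, formulate rebate design as a continuous-time contracting problem between an exchange and two competing makers. They characterize the optimal rebate by a Hamilton–Jacobi–Bellman equation, and find numerically that it reduces the pricing error substantially. Related work on limit order books includes El Euch et al. (2021), Baldacci, Possamaï and Rosenbaum (2021) and Cohen et al. (2026).

### 1.2 What the exchange cannot see

The rebates of MX are indexed on the efficient price. The penalties of Derchu et al. require the exchange to know either that price or the traders' estimates of it. Yet price discovery matters most when the exchange knows neither, as at an opening or after a trading halt.

We keep the weak formulation, equilibrium concept and objective of MX, and restrict what the exchange observes. It does not see the efficient price, and it cannot detect a maker who trades through the investors' order flow.

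**Contributions and scope of the model.**

- **A conservation law (Theorem 1).** In every equilibrium, a risk-neutral maker who absorbs a share $w$ of the imbalance passes exactly the share $1-w$ of his news into the price. With inventory costs he passes at most that share.
- **A floor that no rebate can lower (Theorem 3).** Let $\Gamma_t$ be the covariance rate of the signals, which may be stochastic, and let $\tau$ be the closing time. Every equilibrium satisfies
$$\mathbb E|P^{cl}-P^*_\tau|^2\ \ge\ \mathbb E\int_0^\tau\frac{dt}{\mathbf 1^\top\Gamma_t^{-1}\mathbf 1}.$$
The bound is sharp for risk-neutral makers. With two symmetric makers, it equals a quarter of the variance of the efficient price.
- **The optimal design (Theorems 2, 4 and 5).** For deterministic volatilities and a given law of $\tau$, nothing is lost by using a linear clearing rule and a closing time independent of the book. For symmetric makers and a fixed close, the optimal rebate is an explicit function of the final book.
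- **Robustness (Section 5).** For deterministic volatilities and a fixed close, the floor persists in the limit of small Poisson orders, along truthful equilibria with bounded second moments. For risk-neutral makers it disappears if the imbalance is hidden or anonymous trading is prevented.

As in MX, strategies are functions of public information, and rebates are settled at the close and may have either sign. The lower bounds hold in all equilibria. The upper bounds hold in the equilibrium recommended by the exchange, which we do not claim is unique.

The closest earlier idea is the integrability condition of multidimensional mechanism design (Rochet, 1987), which underlies the impossibility theorem of Jehiel and Moldovanu (2001). For a smooth one-shot mechanism, our conservation law is an instance of it. We prove it in a dynamic game, without smoothness and for equilibria that need not be truthful, and then combine it with market clearing. To our knowledge, the resulting floor and the optimal design are new.

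Kyle (1989) shows that imperfect competition limits price informativeness in one fixed auction format. Rochet and Vila (1994) study a single insider who sees the noise trades. Duffie and Dworczak (2021) design manipulable benchmarks without transfers. Contracting with persistent private information is studied by Williams (2011) and Pavan, Segal and Toikka (2014).

A misquote leaves a maker with lasting private information, so the reduction of Sannikov (2008) and Cvitanić, Possamaï and Touzi (2018) does not apply directly. We instead write the equilibrium law as the average of the laws of two deviations. Every rebate then cancels. This combines the splitting of Aumann and Maschler (1995), the inconspicuous trading of Back (1992), and the use of undetectable deviations by Rahman (2012).

What remains is a passivity condition in the sense of Willems (1972), similar to the conditions that exclude price manipulation (Huberman and Stanzl, 2004; Schneider and Lillo, 2019). Our linearity result parallels those of Holmström and Milgrom (1987) and Abi Jaber and Villeneuve (2022) for moral hazard.

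Section 2 presents the model. Section 3 studies the makers' equilibria, and Section 4 solves the exchange's problem. Section 5 treats robustness and policy. Two lemmas are proved in the appendix.

## 2 The auction market model

### 2.1 The auction market

#### 2.1.1 Market makers: signals and quotes

An auction opens at time $0$ and closes by time $T$. There are $n\ge2$ makers. Maker $i$ privately observes a martingale signal $S^i$, and the efficient price is
$$P^*_t=P^*_0+S^1_t+\dots+S^n_t,$$
where $P_0^*$ is a known constant. The signals may be correlated. For example, suppose that each maker sees a latent Brownian price plus independent Brownian noise. After rescaling the observations, the best estimate of that price has this form.

Maker $i$ displays a quote $P_0^*+Q^i$. As in MX, he controls its drift away from his signal:
$$dQ^i_t=\mu^i_t\,dt+dS^i_t .$$
He also controls the intensity $\lambda^i$ of a process $N^i$ that counts his orders, at a quadratic cost.

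#### 2.1.2 Investors and anonymous orders

The investors' cumulative net demand is a martingale $I$. Maker $i$ can build a hidden position $H^i_t=\int_0^th^i_s\,ds$, settled at the clearing price. He does so by sending anonymous market orders, or by filling investors privately before their orders reach the book. The book displays the imbalance
$$Z=I+H^1+\dots+H^n.$$

#### 2.1.3 Clearing rule and rebates

At the closing time $\tau$, the exchange sets a price $P^{cl}$ and allocates a volume $X^i$ to maker $i$, so that
$$X^1+\dots+X^n+Z_\tau=0.\tag{2.1}$$
It pays maker $i$ a rebate $\xi^i$. All these quantities may depend on the whole public history.

The rule of MX is one example. There, $X^i=K^i\int(P_0^*+Q^i_t-P^{cl})\,dN^i_t$, and (2.1) determines the price, provided that the book contains at least one order.

#### 2.1.4 Toy example

Take two risk-neutral makers and a smooth one-shot design in which truthful behavior is always optimal. If maker 1 quotes $s'$ and moves the imbalance from $z$ to $z'$, he earns
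$$\big(X^1+z'-z\big)\big(P_0^*+s+S^2-P^{cl}\big)+\xi^1,$$
where $s$ is his signal and $X^1,P^{cl},\xi^1$ are evaluated at $(s',z')$. By the envelope theorem, his value $U$ satisfies $\partial_sU=X^1$ and $\partial_zU=P^{cl}-P^*$. Equating mixed derivatives gives
$$\partial_sP^{cl}-\partial_zX^1=1 .$$
The rebate has disappeared. A maker who absorbs half of the imbalance passes only half of his news into the price. We will show that dynamic incentives cannot remove this obstruction.

### 2.2 Mathematical framework

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P^0)$ satisfy the usual conditions. It carries mutually independent $\mathbb F$-Poisson processes $N^1,\dots,N^n$ of rate $\lambda_0>0$. It also carries a continuous martingale $Y=(Q,Z)$ in $\mathbb R^{n+1}$, with $Y_0=0$ and
$$d\langle Y\rangle_t=\Lambda_t\,dt,\qquad \Lambda_t=\operatorname{diag}(\Gamma_t,\nu_t^2).$$
The process $\Lambda$ is predictable, with eigenvalues in a fixed compact subset of $(0,\infty)$. The filtration $\mathbb F$ is the public information. It may also contain volatility factors and the exchange's random devices.

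A *control* $u^i=(\mu^i,h^i,\lambda^i)$ is a bounded predictable process with $\lambda^i$ bounded away from zero. The bounds may depend on the control. A profile $u$ defines a measure $\mathbb P^u$ by
$$\frac{d\mathbb P^u}{d\mathbb P^0}=\mathcal E\Big(\int\Lambda^{-1}\big(\mu,\textstyle\sum_jh^j\big)\cdot dY+\displaystyle\sum_j\int\Big(\frac{\lambda^j}{\lambda_0}-1\Big)(dN^j-\lambda_0dt)\Big)_T.$$
Set $S=Q-\int\mu\,dt$ and $I=Z-\sum_jH^j$. By Girsanov's theorem, $\Theta=(S,I)$ is a $\mathbb P^u$-martingale with bracket $\Lambda_tdt$. Note that $S$, $I$ and $P^*$ depend on $u$. The exchange can infer them from the book only by assuming that nobody has deviated.

**Definition 2.1 (Design).** A design consists of a stopping time $\tau\le T$ and $\mathcal F_\tau$-measurable variables $P^{cl},X^i,\xi^i$ satisfying (2.1). Under every $\mathbb P^u$, the variables $P^{cl}$ and $X^i$ are square integrable and $\xi^i$ is integrable.

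Maker $i$ holds the position $q^i=X^i+H^i_\tau$ and maximizes
$$J^i(u)=\mathbb E^u\Big[q^i(P^*_\tau-P^{cl})-\frac{\gamma_i}2(q^i)^2+\xi^i-\frac12\int_0^\tau(\lambda^i_t-\lambda_0)^2dt\Big],$$
where $\gamma_i\ge0$ is an inventory cost. A *Nash equilibrium* is a profile in which each control is a best response. The *truthful* profile is $\mu=h=0$, $\lambda=\lambda_0$.

The makers are *risk neutral* if all $\gamma_i$ vanish, as in MX. The *signals are symmetric* if $\Gamma_t$ is invariant under permutations of the makers. The *makers are symmetric* if, in addition, all $\gamma_i$ equal some $\gamma$.

**Remark 2.2 (Comparison with MX).** Besides the information structure, two features differ from MX. The controls have no common bound, and investor flow is a continuous martingale whose drift does not react to spreads. Section 5.1 returns to Poisson orders.

## 3 Rebate design: a principal-multi-agent problem with private information

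### 3.1 Best response of a market maker

Fix a design and a profile $\hat u$, with law $\hat{\mathbb P}$ and expectation $\hat{\mathbb E}$. The Kunita–Watanabe decomposition gives
$$\begin{aligned}
P^{cl}&=\hat{\mathbb E}[P^{cl}|\mathcal F_0]+\int_0^\tau c_t\cdot dS_t+\int_0^\tau\ell_t\,dI_t+O^0_\tau,\\
q^i&=\hat{\mathbb E}[q^i|\mathcal F_0]+\int_0^\tau a^i_t\cdot dS_t-\int_0^\tau w^i_t\,dI_t+O^i_\tau .
\end{aligned}\tag{3.1}$$
The integrands are unique, predictable and square integrable. The martingales $O^i$ start at zero and are orthogonal to $\Theta$.

We call $(a,w,c,\ell)$ the *responses*. Here $c^i$ is the share of maker $i$'s news that enters the price, and $w^i$ is the share of the imbalance that he absorbs. The coefficient $\ell$ is the price impact, and $a^{ij}$ is the reaction of $i$'s position to $j$'s news. Since $\sum_iq^i=-I_\tau$, uniqueness gives
$$\sum_ia^{ij}=0,\qquad\sum_iw^i=1\qquad\text{on }[0,\tau].\tag{3.2}$$

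Write $e=P^*_\tau-P^{cl}$. Suppose that maker $i$ adds a bias $\alpha$ to his quote and an amount $\beta$ to his hidden position, and put $\delta=(\alpha,\beta)$. For a given public history, his trading payoff becomes
$$(q^i+\beta)(e-\alpha)-\frac{\gamma_i}2(q^i+\beta)^2=q^ie-\frac{\gamma_i}2(q^i)^2-\delta\cdot D-B(\delta),\tag{3.3}$$
where
$$D=(q^i,\ \gamma_iq^i-e),\qquad B(\delta)=\alpha\beta+\frac{\gamma_i}2\beta^2.$$
Adding the Hessian of $B$ to the matrix of integrands of $D$ against $(S^i,I)$ gives
$$M^i=\begin{pmatrix}a^{ii}&1-w^i\\ c^i+\gamma_ia^{ii}&\ \ell+\gamma_i(1-w^i)\end{pmatrix}.\tag{3.4}$$

The following necessary condition does not involve the rebate. It is proved in Appendix A.

**Lemma 3.1.** Suppose that $\hat u^i$ is a best response to the other controls in $\hat u$. For every bounded predictable $\mathbb R^2$-valued process $\dot\delta$, with $\delta_t=\int_0^t\dot\delta_sds$,
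$$\hat{\mathbb E}\int_0^\tau\delta_t^\top M^i_t\,\dot\delta_t\,dt\ge0 .$$

Call a matrix function *positive decreasing* if it agrees almost everywhere with a function that is symmetric, positive semidefinite and nonincreasing in the semidefinite order. The next lemma is proved in Appendix B.

**Lemma 3.2.** An integrable function $M:(t_0,T)\to\mathbb R^{2\times2}$ is positive decreasing if and only if $\int_{t_0}^T\delta^\top M\dot\delta\,dt\ge0$ for every Lipschitz $\delta$ with $\delta_{t_0}=0$.

### 3.2 Nash equilibria between market makers

**Theorem 1 (Conservation law).** For every design, every Nash equilibrium and every maker $i$, the following hold.

1. Almost everywhere on $[0,\tau]$ for $dt\otimes d\hat{\mathbb P}$, the matrix $M^i$ is symmetric and positive semidefinite. In particular,
$$c^i+w^i+\gamma_ia^{ii}=1,\qquad a^{ii}\ge0.\tag{3.5}$$
2. For every $t_0<T$ and $A\in\mathcal F_{t_0}$, the function $t\mapsto\hat{\mathbb E}[\mathbf 1_A\mathbf 1_{t\le\tau}M^i_t]$ is positive decreasing on $(t_0,T)$.

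*Proof.* In Lemma 3.1, take $\dot\delta$ equal to $\mathbf 1_A$ times a deterministic function supported on $(t_0,T]$. Lemma 3.2 then gives the second claim.

Hence the integral of $\mathbf 1_{t\le\tau}M^i_t$ over any rectangle $A\times(t_0,t_1]$ with $A\in\mathcal F_{t_0}$ is symmetric and positive semidefinite. Finite disjoint unions of these rectangles form an algebra that generates the predictable sets of $\Omega\times(0,T]$. By the monotone class theorem, the property extends to every predictable set. The integrand is predictable, so the first claim follows. ∎

We now prove a converse. Fix a stopping time $\tau\le T$ and predictable processes $(a,w,c,\ell)$ that satisfy (3.2) and are square integrable on $[0,\tau]$ under every $dt\otimes d\mathbb P^u$. For $t\le\tau$, set
$$P_t=P_0^*+\int_0^t(c\cdot dQ+\ell\,dZ),\qquad X^i_t=\int_0^t(a^i\cdot dQ-w^idZ),\qquad \bar e_t=P_0^*+\mathbf 1\cdot Q_t-P_t .$$
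Given constants $R^i$, consider the design with $P^{cl}=P_\tau$, $X^i=X^i_\tau$ and
$$\xi^i=R^i-X^i_\tau\bar e_\tau+\frac{\gamma_i}2(X^i_\tau)^2+\int_0^\tau X^i_t\,dQ^i_t+\int_0^\tau(\gamma_iX^i_t-\bar e_t)\,dZ_t.\tag{3.6}$$

When $\Lambda$ is deterministic, we call $\tau$ an *independent close* if it is $\mathbb P^0$-independent of $(Y,N)$ and $\mathbb F$ is generated by $Y$, $N$ and $\mathbf 1_{\tau\le t}$.

**Theorem 2 (Implementing rebates).** Under (3.6), the truthful profile is a Nash equilibrium with $J^i=R^i$ in each of the following cases.

(a) The paths of every $\mathbf 1_{t\le\tau}M^i_t$ are almost surely positive decreasing.

(b) The responses and $\Lambda$ are deterministic, $\tau$ is an independent close, and every $GM^i$ is positive decreasing, where $G(t)=\mathbb P^0(\tau\ge t)$.

*Proof.* Let maker $i$ alone deviate. Put $\dot\delta=(\mu^i,h^i)$ and $D_t=(X^i_t,\gamma_iX^i_t-\bar e_t)$. By (3.3) and (3.6), his payoff before the intensity cost is
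$$R^i+\int_0^\tau D_t\cdot d(Q^i,Z)_t-\delta_\tau\cdot D_\tau-B(\delta_\tau).$$
Under $\mathbb P^u$, the pair $(Q^i,Z)$ has drift $\dot\delta$ and the other quotes are martingales. Integrate $\delta\cdot D$ by parts. The terms $D\cdot\dot\delta\,dt$ cancel, and the martingale terms are square integrable. By the definition of $M^i$,
$$J^i(u)=R^i-\mathbb E^u\int_0^\tau\Big(\delta_t^\top M^i_t\dot\delta_t+\frac12(\lambda^i_t-\lambda_0)^2\Big)dt .\tag{3.7}$$
In case (a), apply Lemma 3.2 to each path.

In case (b), every $\mathbb F$-predictable process agrees on $[0,\tau]$ with a process predictable for the filtration of $(Y,N)$ (Jeulin, 1980). Replacing controls by such processes changes neither the payoffs nor $\mathbb P^u$ on $\mathcal F_\tau$. After this replacement, $\tau$ keeps its law and remains independent of $(Y,N)$ under $\mathbb P^u$. The first term of the integral in (3.7) then has expectation $\mathbb E^u\int_0^T\delta^\top GM^i\dot\delta\,dt$, which is nonnegative by Lemma 3.2. ∎

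## 4 Exchange's problem: efficiency and optimal rebates

### 4.1 The efficiency floor

Define
$$\varphi_t=(\mathbf 1^\top\Gamma_t^{-1}\mathbf 1)^{-1},\qquad w^*_t=\varphi_t\,\Gamma_t^{-1}\mathbf 1 .$$
By the Cauchy–Schwarz inequality,
$$k^\top\Gamma_tk\ge\varphi_t(\mathbf 1\cdot k)^2\qquad\text{for all }k\in\mathbb R^n,\tag{4.1}$$
with equality at $k=w^*_t$.

**Theorem 3 (Efficiency floor).**

1. For every design and every Nash equilibrium,
$$\hat{\mathbb E}|P^{cl}-P^*_\tau|^2\ge\hat{\mathbb E}\int_0^\tau\varphi_t\,dt .$$
If the signals are symmetric, the right side equals $n^{-2}\,\hat{\mathbb E}|P^*_\tau-P^*_0|^2$.
2. Suppose also that $\int_0^\tau\varphi_tdt\ge s$ almost surely, for a constant $s\ge0$. Then $\hat{\mathbb E}f(P^{cl}-P^*_\tau)\ge\mathbb Ef(\sqrt s\,\mathcal N)$ for every even convex $f:\mathbb R\to\mathbb R$, where $\mathcal N$ is standard normal.
3. Suppose that the makers are risk neutral. For every stopping time $\tau\le T$ and every $\varepsilon>0$, some design with closing time $\tau$ has a truthful equilibrium with mean squared error at most $\mathbb E^0\int_0^\tau\varphi_tdt+\varepsilon$.

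*Proof.* (1) The integrands of $e$ against $(S,I)$ are $(k,-\ell)$, where $k=\mathbf 1-c$. Summing (3.5) over $i$ and using (3.2) gives
$$\mathbf 1\cdot k=1+\sum_i\gamma_ia^{ii}\ge1\qquad\text{on }[0,\tau].$$
By (4.1), $k^\top\Gamma k\ge\varphi$ there. The bound follows from the Itô isometry and the orthogonality in (3.1). With symmetric signals, $\mathbf 1$ is an eigenvector of $\Gamma$, so $\varphi=\mathbf 1^\top\Gamma\mathbf 1/n^2$.

(2) By monotone approximation and mollification, we may assume that $f$ is smooth with bounded derivatives. The function $g(r,x)=\mathbb Ef(x+\sqrt r\mathcal N)$ is even and convex in $x$, and $g_r=\frac12g_{xx}$. Put $e_t=\hat{\mathbb E}[e|\mathcal F_t]$ and $A_t=s\wedge\int_0^{t\wedge\tau}\varphi_r\,dr$.

By the proof of (1), the bracket of the continuous martingale part of $(e_t)$ grows at least as fast as $A$. The jump terms in Itô's formula are nonnegative by convexity. Thus $g(s-A_t,e_t)$ is a submartingale, and
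$$\hat{\mathbb E}f(e)\ge\hat{\mathbb E}g(s,e_0)\ge g(s,0).$$

(3) Set $w^*_t=\mathbf 1/n$ for $t<0$, and let $w_t=\theta^{-1}\int_{t-\theta}^tw^*_r\,dr$. This process is bounded and Lipschitz, with deterministic constants, and its coordinates sum to one. It converges to $w^*$ in $L^2(dt\otimes d\mathbb P^0)$ as $\theta\downarrow0$. For constants $\eta,C>0$, take
$$c=\mathbf 1-w,\qquad\ell_t=\eta(T+1-t),\qquad a^{ii}_t=C(T+1-t),\qquad a^{ij}=-\frac{a^{jj}}{n-1}\quad(i\ne j).\tag{4.2}$$
Each $M^i$ is symmetric. Choose $C$ so that $C\eta$ bounds $(1-w^i)^2$ and $(\dot w^i)^2$ for all $i$. Then $M^i$ and $-\dot M^i$ are positive semidefinite, and Theorem 2(a) applies. The mean squared error is $\mathbb E^0\int_0^\tau(w^\top\Gamma w+\nu^2\ell^2)\,dt$. Taking $\theta$ and $\eta$ small proves the claim. ∎

**Remark 4.1 (Passive liquidity).** Suppose that a fixed schedule $K^0(P^*_0-P^{cl})$ is added to the left side of (2.1). Theorem 1 does not use (2.1), so it is unchanged. Clearing now gives $\sum_iw^i=1-K^0\ell$, and hence $\mathbf 1\cdot k+K^0\ell\ge1$. By Cauchy–Schwarz, the first bound of Theorem 3 holds with $\varphi$ replaced by $\big(\mathbf 1^\top\Gamma^{-1}\mathbf 1+(K^0/\nu)^2\big)^{-1}$.

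### 4.2 Optimal rebates

From now on, $\Lambda$ is deterministic. Fix reservation utilities $R^i$, and a law on $[0,T]$ for the closing time, with $G(t)$ the probability of $\{\tau\ge t\}$. The exchange solves
$$\rho(G)=\inf\ \hat{\mathbb E}\Big[|P^{cl}-P^*_\tau|^2+\sum_i\xi^i\Big].$$
The infimum runs over all filtered spaces as in Section 2.2, all designs, and all their Nash equilibria in which $J^i\ge R^i$ for every $i$ and $\tau$ has the given law.

This is the objective of MX for a fixed transaction fee. We take expected fee income to be determined by the fee and by $G$, and omit it. The fee may affect $\nu$, and its choice is a separate scalar problem.

Let $\mathcal K(G)$ be the convex set of deterministic responses in $L^2(G\,dt)$ that satisfy (3.2) and make every $GM^i$ positive decreasing. Define the convex function
$$\Psi_t(a,w,c,\ell)=(\mathbf 1-c)^\top\Gamma_t(\mathbf 1-c)+\nu_t^2(\ell^2-\ell)+\sum_i\frac{\gamma_i}2\big((a^i)^\top\Gamma_ta^i+\nu_t^2(w^i)^2\big).$$

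**Theorem 4 (The exchange's value).** For deterministic $\Lambda$,
$$\rho(G)=\sum_iR^i+\inf_{\mathcal K(G)}\int_0^TG(t)\,\Psi_t(a_t,w_t,c_t,\ell_t)\,dt.\tag{4.3}$$
Every element of $\mathcal K(G)$ is implemented at the corresponding cost by the rebate (3.6) and an independent close. For risk-neutral makers,
$$\rho(G)=\sum_iR^i+\int_0^TG(t)\Big(\varphi_t-\frac{\nu_t^2}4\Big)dt.\tag{4.4}$$

*Proof.* Take any feasible design and equilibrium. Summing the participation constraints and using $\sum_iq^i=-I_\tau$ gives
$$\sum_i\hat{\mathbb E}\xi^i\ge\sum_iR^i+\hat{\mathbb E}[I_\tau e]+\sum_i\frac{\gamma_i}2\hat{\mathbb E}(q^i)^2.$$
By (3.1), $\hat{\mathbb E}[I_\tau e]=-\hat{\mathbb E}\int_0^\tau\nu^2\ell\,dt$. Drop the initial and orthogonal terms from $\hat{\mathbb E}e^2$ and $\hat{\mathbb E}(q^i)^2$. The exchange's cost is then at least
$$\sum_iR^i+\hat{\mathbb E}\int_0^\tau\Psi_t(a_t,w_t,c_t,\ell_t)\,dt.\tag{4.5}$$
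Where $G(t)>0$, replace each response at time $t$ by its mean conditional on $\{\tau\ge t\}$. By Jensen's inequality, this does not increase (4.5). The matrix $M^i$ is affine in the responses, so the new $G(t)M^i_t$ equals $\hat{\mathbb E}[\mathbf 1_{t\le\tau}M^i_t]$. This is positive decreasing by Theorem 1. The averaged responses therefore lie in $\mathcal K(G)$, which proves the lower bound in (4.3).

Conversely, take an element of $\mathcal K(G)$ and an independent close. As shown in the proof of Theorem 2, no profile changes the law of $\tau$, so the responses have the required integrability. Theorem 2(b) gives a truthful equilibrium in which all the inequalities above are equalities.

For risk-neutral makers, symmetry of $M^i$ gives $\mathbf 1-c=w$ wherever $G>0$. Hence $\Psi\ge\varphi-\nu^2/4$ by (4.1). The responses (4.2), with $\frac12$ added to $\ell$, lie in $\mathcal K(G)$ and approach this bound. ∎

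For symmetric makers, the optimum takes a familiar form. Given a slope $K>0$, set
$$\chi=\gamma(n-1)K,\qquad b=\frac{n-1}{1+\chi}.$$
At the close, maker $i$'s order is the linear schedule with slope $K$ and limit price $P^i=P_0^*+bQ^i_\tau$. Thus
$$X^i=K(P^i-P^{cl}),\qquad P^{cl}=\frac1n\sum_jP^j+\frac{Z_\tau}{nK}.\tag{4.6}$$
Let $P^{-i}$ be the average limit price of his rivals. His rebate is
$$\xi^i=\xi^i_0+K\Big[\frac{n-2-\chi}2(P^{cl}-P^{-i})^2-(1+n\chi)(P^{-i}-P^*_0)(P^{cl}-P^{-i})\Big],\tag{4.7}$$
where the constant $\xi^i_0$ makes his truthful payoff equal to $R^i$.

**Theorem 5 (Optimality of linear schedules).** Let $\Lambda$ be deterministic and the makers symmetric. Suppose either that $\tau=T$, or that $\gamma=0$ and $\tau$ is an independent close with law $G$.

1. For every $K>0$, the truthful profile is a Nash equilibrium of (4.6)–(4.7). For every realization of $(S,I,\tau)$, a unilateral deviation that moves the clearing price by $y$ costs the deviator $\frac12nK(1+\chi)y^2$, in addition to any intensity cost.
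2. If $\gamma=0$, this design attains $\rho(G)$ at $K=2/n$. If $\gamma>0$, it attains $\rho(G)$ at any minimizer over $K\in(0,2/n]$ of
$$\Big(1-\frac bn\Big)^2\mathbb E^0|P^*_T-P^*_0|^2+\frac{1-nK}{(nK)^2}\,\mathbb E^0I_T^2+\frac\gamma2K^2b^2\sum_i\mathbb E^0\Big(S^i_T-\frac{\mathbf 1\cdot S_T}n\Big)^2,\tag{4.8}$$
and a minimizer exists.

*Proof.* (1) Let the rivals of maker $i$ be truthful, and evaluate all processes at $\tau$. Put $x=P^{-i}-P^*_0$ and $p=P^{cl}-P^{-i}$. Then $\sum_{j\ne i}S^j=(1+\chi)x$, and market clearing gives
$$q^i=(n-1)Kp-I,\qquad P^*-P^{cl}=S^i+\chi x-p .$$
Given $(S,I)$, maker $i$'s quote and hidden position affect his payoff only through $p$. Including (4.7), the derivative of the payoff in $p$ is
$$(n-1)KS^i+(1+\chi)(I-Kx-nKp)=nK(1+\chi)(p^\circ-p),$$
where $p^\circ=(bS^i-x+I/K)/n$ is the truthful value of $p$. This gives the stated loss. Deviations do not change the law of $(S_\tau,I_\tau)$, so truthful play is a best response.

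(2) Put $\kappa=1-1/n$. The design has the constant responses
$$w^i=\frac1n,\qquad c^i=\frac bn,\qquad\ell=\frac1{nK},\qquad a^{ii}=\kappa Kb=\frac{\kappa^2}{\ell+\gamma\kappa},$$
and its cost is (4.5). If $\gamma=0$ and $K=2/n$, then $\Psi=\varphi-\nu^2/4$, so it attains (4.4).

Now let $\tau=T$. By convexity, averaging an element of $\mathcal K(G)$ over permutations of the makers preserves feasibility and does not increase its cost. We may thus assume that $w^i=1/n$, $a^{ii}=a$, $a^{ij}=-a/(n-1)$ for $i\neq j$, and $c^i=\kappa-\gamma a$. The constraints say that $a$ and $\ell$ are nonincreasing, with $a\ge0$ and $a(\ell+\gamma\kappa)\ge\kappa^2$.

For such responses, $\Psi$ is nondecreasing in $a$ and depends on $\ell$ only through $\ell^2-\ell$. Replace $\ell_t$ by the constant $\bar\ell=\max(\frac12,\ell_{T-})$. Replace $a_t$ by $\kappa^2/(\bar\ell+\gamma\kappa)$, which is at most $a_{T-}$. Neither change increases the cost. The resulting responses are those of (4.6) with $K=1/(n\bar\ell)\le2/n$.

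Their cost is (4.8) plus a constant. This function is continuous in $K$ and tends to infinity as $K\downarrow0$, so it has a minimizer. ∎

### 4.3 Interpretation and financial insights

**Liquidity versus information.** For risk-neutral makers, the news missing from the price is $\sum_i\int_0^\tau w^i\,dS^i$, and the shares $w^i$ sum to one. Rebates can decide whose news is lost, but some news must be lost. The best shares $w^*$ are minimum-variance portfolio weights. With independent signals they are proportional to $1/\Gamma^{ii}$, so the least informed makers should absorb the most.

**Sniping and the closing time.** Take deterministic responses and a fixed close. By (3.7), hiding news of size $\alpha$ at time $s$ and releasing it at time $t$ earns $\frac12\alpha^2(a^{ii}_t-a^{ii}_s)$, in the limit of fast adjustments. The monotonicity in Theorem 1 is therefore a no-sniping condition. A random close relaxes it, because only $GM^i$ must decrease. By Theorem 4, a closing rule that reacts to the book does no better than an independent close with the same law.

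**Two makers.** For two symmetric risk-neutral makers, $b=1$, and (4.7) becomes
$$\xi^1=\xi^1_0+(P^2-P^*_0)\,X^2 .$$
Each maker is paid his rival's signed volume times the move in his rival's limit price. Part 1 of Theorem 5 holds for every realization, so even a block order placed after seeing the final book brings no gain.

## 5 Robustness and policy recommendations

In this section $\Lambda$ is deterministic and $\tau=T$. We write $\rho$ for the corresponding value (4.3).

### 5.1 Poisson order flow

Let investors trade lots of size $v$, so that $Z=v(N^a-N^b)$. Under truthful play, $N^a$ and $N^b$ are Poisson processes of intensity $\nu_t^2/(2v^2)$, independent of each other and of $(Q,N)$.

A maker who deviates with rate $h$, where $|h|<\nu^2/v$, buys lots at intensity $h^+/v$ and sells lots at intensity $h^-/v$. He obtains half of this flow through anonymous orders and half by filling investors privately. The intensities of $N^a$ and $N^b$ become $\nu^2/(2v^2)\pm h/(2v)$. His hidden position $H$, defined on an extension of the space, satisfies
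$$\mathbb E\Big|H_T-\int_0^Th\,dt\Big|^2=v\,\mathbb E\int_0^T|h|\,dt.\tag{5.1}$$

**Proposition 5.1.** Let $v_k\to0$. For each $k$, take a design with lot size $v_k$ for which truthful play is an equilibrium. Assume that $\mathbb E^0[|P^{cl}|^2+\sum_i|X^i|^2]$ is bounded in $k$. Then
$$\liminf_k\mathbb E^0|P^{cl}-P^*_T|^2\ge\int_0^T\varphi_t\,dt.$$
If the participation constraints hold, the lower limit of the exchange's cost is at least $\rho$. For symmetric makers, the optimal design of Theorem 5 has a truthful equilibrium with cost exactly $\rho$ for every $v$.

*Proof.* The martingale $Y$ still has predictable bracket $\Lambda_tdt$. Hence (3.1) and (3.2) remain valid, and so does (4.5) under the participation constraints.

Fix a maker $i$, a bounded deterministic $\dot\delta$ and $\varepsilon\in(0,1)$. Repeat Appendix A with $dm=\varepsilon(1-m_-^2)\,dL$. The jumps of $L$ are $O(v_k)$, so $1\pm m$ are positive stochastic exponentials for large $k$. By Girsanov's theorem, they are the densities of the deviations $(\mu^i,h^i)=\varepsilon(\pm1-m_-)\dot\delta$.

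These densities are at most $2$. By (5.1) and the moment bound, replacing $H_T$ by $\int_0^T h\,dt$ changes each expected payoff by $O(\sqrt{v_k})$. Therefore (A.2) and (A.3) give
$$\int_0^T\delta^\top\,\mathbb E^0[M^{i}_t]\,\dot\delta\,dt\ge-C\big(\varepsilon+\varepsilon^{-2}\sqrt{v_k}\big),$$
with $C$ independent of $k$ and $\varepsilon$.

The mean responses are bounded in $L^2(0,T)$. Along a subsequence that realizes the lower limit in question, take a weak limit. Let $k\to\infty$ and then $\varepsilon\to0$. Lemma 3.2 shows that the limit lies in $\mathcal K(G)$ with $G\equiv1$. In particular, it satisfies $\mathbf 1\cdot(\mathbf 1-c)\ge1$. Both bounds now follow from Jensen's inequality and the weak lower semicontinuity of convex quadratic functionals.

Finally, the proof of part 1 of Theorem 5 is pathwise and applies unchanged. The cost of that design depends only on the first two moments of $(S_T,I_T)$, which do not depend on $v$. ∎

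### 5.2 Transparency and anonymity

**Proposition 5.2.** Suppose that the makers are risk neutral. Some design has a truthful equilibrium with $P^{cl}=P^*_T$ under either of the following restrictions.

1. The imbalance is hidden: controls must be predictable for the filtration of $(Q,N)$.
2. Anonymous trading is prevented: $h^i=0$ for all $i$.

*Proof.* Put $\Delta^i=Q^i_T-\frac1{n-1}\sum_{j\ne i}Q^j_T$, and take
$$P^{cl}=P^*_0+\mathbf 1\cdot Q_T,\qquad X^i=\Delta^i-\frac{Z_T}n,\qquad\xi^i=\frac12(\Delta^i)^2-\frac12Z_T^2 .$$
For fixed $(S,I)$, a deviation with terminal value $(\alpha,\beta)$ changes maker $i$'s payoff, before intensity costs, by
$$-\frac12\alpha^2-\Big(1-\frac1n\Big)\alpha\beta-\frac12\beta^2+I_T\Big(\frac\alpha n-\beta\Big).$$
The quadratic part is nonpositive, and deviations do not change the law of $(S,I)$.

In the first case, Girsanov's theorem, applied conditionally on $(Q,N)$, shows that $I_T$ is centered and independent of $(\alpha,\beta)$. The last term then has mean zero. In the second case $\beta=0$, and adding $-Z_TQ^i_T/n$ to the rebate cancels the last term. ∎

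The floor thus comes from the combination of an open book and anonymous trading. Within this model, an exchange that has reached it cannot reduce the pricing error through larger rebates. It must attract more makers or more passive liquidity, hide the imbalance, or monitor the makers' positions. We have not treated delayed disclosure of the imbalance, privately randomized equilibria, or payments deferred until later prices are known.

## Appendix A. Proof of Lemma 3.1

The proof has three steps. Step (a) writes $\hat{\mathbb P}$ as the average of the laws of two deviations. Step (b) averages their payoffs, and Step (c) identifies the leading term. Throughout, $\Theta$, $q^i$, $e$ and $D$ are computed with $\hat u$. The constants $C$ depend only on $T$, $\gamma_i$ and the bounds on $\dot\delta$ and $\Lambda^{-1}$.

*Step (a).* Write $\dot\delta=(\dot\alpha,\dot\beta)$. Let $g\in\mathbb R^{n+1}$ have $\dot\alpha$ in coordinate $i$, $\dot\beta$ in the last coordinate, and zeros elsewhere. Define the $\hat{\mathbb P}$-martingale
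$$L_t=\int_0^t(\Lambda_s^{-1}g_s)\cdot d\Theta_s .$$
Then $d\langle L\rangle_t\le C\,dt$ and $d\langle\Theta,L\rangle_t=g_t\,dt$.

For $\varepsilon\in(0,1)$, let $m$ solve the Lipschitz equation
$$dm=\varepsilon(1-m^2)^+\,dL,\qquad m_0=0.$$
As long as $|m|<1$,
$$d(1\pm m)=(1\pm m)\,\varepsilon(\pm1-m)\,dL .$$
Thus $1+m$ and $1-m$ are stochastic exponentials of martingales with bounded bracket, and neither reaches zero. It follows that $|m|<1$ on $[0,T]$ and $\hat{\mathbb E}m_t^2\le C\varepsilon^2$.

Obtain $u^\pm$ from $\hat u$ by adding $\varepsilon(\pm1-m)\dot\delta$ to $(\hat\mu^i,\hat h^i)$, leaving everything else unchanged. These are admissible deviations of maker $i$. By the definition of the controlled measures,
$$\frac{d\mathbb P^{u^\pm}}{d\hat{\mathbb P}}=\mathcal E\Big(\int\varepsilon(\pm1-m)\,dL\Big)_T=1\pm m_T .$$

*Step (b).* The cumulative deviations are $\delta^\pm=\varepsilon(\pm\delta-r)$, where $r_t=\int_0^tm_s\dot\delta_s\,ds$. We have $|r|\le C$ and $\hat{\mathbb E}|r_\tau|\le C\varepsilon$.

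Let $\Pi$ be the random payoff of maker $i$ under $\hat u$, including the rebate and the intensity cost. These two terms are the same random variables under $u^\pm$. By (3.3),
$$J^i(u^\pm)=\hat{\mathbb E}\big[(1\pm m_\tau)\big(\Pi-\delta^\pm_\tau\cdot D-B(\delta^\pm_\tau)\big)\big].\tag{A.1}$$
When we average over the two signs, the terms in $\Pi$ give exactly $J^i(\hat u)$. Integration by parts gives
$$\frac12\sum_\pm(1\pm m_\tau)\,\delta^\pm_\tau=\varepsilon(m_\tau\delta_\tau-r_\tau)=\varepsilon\int_0^\tau\delta\,dm=\varepsilon^2\int_0^\tau\delta\,(1-m^2)\,dL .$$
Since $m^4\le m^2$, the $L^2$ norm of $\int_0^\tau\delta\,m^2dL$ is at most $C\varepsilon$. Since $B$ is a quadratic form,
$$|B(\delta^\pm_\tau)-\varepsilon^2B(\delta_\tau)|\le C\varepsilon^2|r_\tau|.$$
Neither deviation is profitable. Averaging (A.1) and dividing by $\varepsilon^2$ therefore yields
$$\hat{\mathbb E}\Big[D\cdot\int_0^\tau\delta\,dL+B(\delta_\tau)\Big]\ge-C\varepsilon\big(1+\|D\|_{L^2(\hat{\mathbb P})}\big).\tag{A.2}$$

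*Step (c).* By (3.1), the matrix of integrands of $D$ against $(S^i,I)$ on $[0,\tau]$ is
$$\Phi=\begin{pmatrix}a^{ii}&-w^i\\ \gamma_ia^{ii}-1+c^i&\ \ell-\gamma_iw^i\end{pmatrix}.$$
Because $d\langle\Theta,L\rangle=g\,dt$, the Itô isometry gives
$$\hat{\mathbb E}\Big[D\cdot\int_0^\tau\delta\,dL\Big]=\hat{\mathbb E}\int_0^\tau\delta^\top\Phi\,\dot\delta\,dt.$$
Also, $B(\delta_\tau)=\int_0^\tau\delta^\top\left(\begin{smallmatrix}0&1\\1&\gamma_i\end{smallmatrix}\right)\dot\delta\,dt$. The two matrices add up to $M^i$, so
$$\hat{\mathbb E}\Big[D\cdot\int_0^\tau\delta\,dL+B(\delta_\tau)\Big]=\hat{\mathbb E}\int_0^\tau\delta^\top M^i\dot\delta\,dt.\tag{A.3}$$
Letting $\varepsilon\downarrow0$ in (A.2) proves the lemma. ∎

## Appendix B. Proof of Lemma 3.2

Suppose that the integral inequality holds. Take $\delta_t=f(t)(\cos kt,\pm\sin kt)$, where $f$ is Lipschitz with compact support in $(t_0,T)$. Divide the inequality by $k$ and let $k\to\infty$. The Riemann–Lebesgue lemma gives
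$$\pm\frac12\int_{t_0}^Tf^2(M_{12}-M_{21})\,dt\ge0 .$$
Since $f$ and the sign are arbitrary, $M$ is symmetric almost everywhere.

Next, let $s<t$ be Lebesgue points of $M$, fix $x\in\mathbb R^2$, and take $\delta=fx$. Let $f$ vanish before $s$, rise linearly to $1$ on $[s,s+\eta]$, and then stay constant. Letting $\eta\downarrow0$ gives $x^\top M_sx\ge0$. If $f$ instead returns linearly to $0$ on $[t,t+\eta]$, the same limit gives $x^\top(M_s-M_t)x\ge0$. Hence $M$ is positive decreasing.

Conversely, let $M$ be positive decreasing. Its right-continuous version can be written $M_t=\pi((t,T])$, where $\pi$ is a measure on $(t_0,T]$ with symmetric positive semidefinite values. Since $M$ is integrable, Fubini's theorem applies and gives
$$\int_{t_0}^T\delta_t^\top M_t\dot\delta_t\,dt=\frac12\int_{(t_0,T]}\delta_s^\top\pi(ds)\,\delta_s\ge0 .$$
∎
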